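\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor,framed,hyperref}
\colorlet{shadecolor}{orange!15}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{sketch}{Proof Sketch}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{Why Does Lazy-EPSI Converge? A Short Proof via Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error-Powered Sketched Inverse Iteration (\texttt{EPSI}) and its rank-$k$ version \texttt{Lazy-EPSI}, due to Xu and Lu, use a sketch to precondition an eigenvalue computation. Their main theorem is a linear-quadratic error bound whose linear rate is proportional to the sketch error divided by $\lambda_k-\lambda_{k+1}$. We give a short, self-contained proof. It is a single induction on the residual of the deflation subspace, and it never compares the computed deflation with an exact one. The argument also improves the linear and quadratic coefficients, allows repeated eigenvalues, and yields an explicit region of convergence.
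\end{abstract}

\begin{shaded}
\centering
\emph{``\dots it is an error to believe that rigor in the proof is the enemy of simplicity.''}

D. Hilbert, \texttt{Mathematical Problems} \cite{Hil02}
\end{shaded}

\tableofcontents

\section{Introduction}

In randomized numerical linear algebra, a sketch can either replace a matrix or precondition an iteration on it. In the second role it affects the speed of the computation and leaves the answer unchanged. Xu and Lu \cite{XL25} carried this principle over to low-rank approximation. They take a positive semidefinite matrix $A$ and a symmetric approximation $\hat A$ such that, for some $\eta>0$,
\begin{equation}\label{eq:sketch}
A-3\eta I\preceq \hat A\preceq A-\eta I .
\end{equation}
Their main theorem states that \texttt{Lazy-EPSI} reduces the error in the leading $k$-dimensional eigenspace by the factor $3.5\sqrt2\,\eta/(\lambda_k-\lambda_{k+1})$, up to higher-order terms.

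The proof in \cite{XL25} is the only one we know. It treats the algorithm as a perturbation of an ideal one with exact shifts and exact deflation, and estimates each discrepancy separately. Its longest part bounds an off-diagonal block of a resolvent. This suggests the following question.
\begin{shaded}
\emph{Can \texttt{Lazy-EPSI} be analyzed directly, with the shifts and projectors that it actually computes?}
\end{shaded}
It can, because of an exact identity. On the orthogonal complement of the vectors already computed,
\[
\text{new residual}=\text{sketch error}\times\text{correction}.
\]
These projected residuals control the residual of the whole deflation subspace, which in turn controls the next correction. Table~\ref{tab} shows what this replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\textwidth}|p{0.38\textwidth}|p{0.32\textwidth}}
\hline\hline
 & \textbf{Proof in \cite{XL25}} & \textbf{This proof}\\ \hline
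Inexact deflation & comparison with exact deflation, using \cite[Lemma B.2]{AZL16} & residual of the computed subspace\\ \hline
Off-diagonal resolvent block & a family of Davis--Kahan bounds, a linear program and an integral estimate & does not arise\\ \hline
Inexact shifts & resolvent perturbation & does not arise\\ \hline
Normalization and Gram--Schmidt & two further perturbation estimates & one singular value bound\\ \hline
\end{tabular}
\caption{The two analyses of \texttt{Lazy-EPSI}.}\label{tab}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item We prove the \texttt{Lazy-EPSI} theorem of \cite{XL25} from elementary linear algebra (Theorem~\ref{thm:lazy}). The inequality is obtained without their hypothesis on the initial guess, and the leading eigenvalues need not be distinct.
\item The same argument gives an explicit region in which the algorithm is well defined and converges, with $4$ in place of $3.5\sqrt2$. This region contains every point at which the inequality is not vacuous.
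\item We also give a short proof of their single-vector bound, with half the quadratic coefficient (Theorem~\ref{thm:epsi}). It is not needed for the main theorem.
\end{itemize}

\subsection{Preliminary}

\paragraph{Preconditioned and Sketched Eigensolvers}
The theory of preconditioned inverse iteration is presented in \cite{AKN17}. Cai, Bai, Pask and Sukumar \cite{CBPS16} analyze steepest descent with deflation, using shifted preconditioners that are definite only on the complement of the deflated vectors. We need definiteness of the same kind. The recent analyses \cite{GPS26,LL26} concern different randomized eigensolvers, which work with a sketched inner product.

\paragraph{Relationship with Earlier Arguments}
From \cite{XL25} we keep the splitting of a Ritz vector into its components inside and outside the target eigenspace, and the observation that the first component has a second-order residual. Estimates of this type appear earlier in Knyazev \cite{Kny97}. In the single-vector case we also keep their comparison with the exact shift. The matrix in Lemma~\ref{lem:par} is the parallel sum of Anderson and Duffin \cite{AD69}, and it occurs in \cite{XL25} in the form $K-KM^{-1}K$. Assembling a subspace residual from successively projected residuals is familiar from Schur deflation and locking \cite{Saa11}. Dividing a residual by a gap is the $\sin\Theta$ argument of Davis and Kahan \cite{DK70}. Everything we use from these sources is proved below.

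\paragraph{Notation}
The matrix $A\in\mathbb R^{n\times n}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $v_1,\dots,v_n$. Fix $1\le k<n$, assume \eqref{eq:sketch}, and put
\[
V_1=[v_1,\dots,v_k],\quad V_2=[v_{k+1},\dots,v_n],\quad g=\lambda_k-\lambda_{k+1}>0,\quad \kappa=\lambda_1/\eta,\quad E=A-\hat A .
\]
Scalars stand for multiples of the identity, so that $\eta\preceq E\preceq3\eta$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $U\in\mathbb R^{n\times k}$ with orthonormal columns and $\Pi=I-UU^\top$, the \emph{error} and the \emph{residual} are
\[
\eps(U)=\|V_2^\top U\|_F=\|\Pi V_1\|_F\le\sqrt k,\qquad r(U)=\|\Pi AU\|_F .
\]
Both expressions for $\eps(U)$ have square $k-\|V_1^\top U\|_F^2$. The error and the residual depend only on $\ran U$. For an iterate $U_q$ we denote them by $\eps_q$ and $r_q$. From $\Pi AU=\Pi(A-\lambda_k)(V_1V_1^\top+V_2V_2^\top)U$ we get
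\begin{equation}\label{eq:r}
r(U)\le(\lambda_1-\lambda_k)\eps(U)+(\lambda_k-\lambda_n)\eps(U)\le\lambda_1\eps(U).
\end{equation}

\section{Error-Powered Sketched Inverse Iteration via Residuals}

For $k=1$, \texttt{EPSI} maps a unit vector $u_q$ to
\[
u_{q+1}=y/\|y\|,\qquad y=(\hat A-\theta)^{-1}(\hat A-A)u_q,\qquad \theta=u_q^\top Au_q .
\]

\subsection{Convergence Analysis of \texttt{EPSI}}

In both theorems, the factor $\eta$ in the rate comes from the following lemma.

\begin{lemma}[Parallel Sum]\label{lem:par}
Let $K,D$ be symmetric operators on a Euclidean space with $K\succeq-\eta/4$ and $\eta\preceq D\preceq3\eta$. Then $M=K+D$ is positive definite, and
\[
\|DM^{-1}\|\le4,\qquad DM^{-1}K=KM^{-1}D,\qquad \|DM^{-1}K\|\le3\eta .
\]
\end{lemma}
\begin{proof}
We have $M\succeq\frac34D\succeq\frac34\eta$, which gives the first bound and $0\preceq DM^{-1}D\preceq\frac43D$. The two products both equal $D-DM^{-1}D$, which therefore lies between $-D/3$ and $D$.
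\end{proof}

\begin{theorem}[Convergence Rate of \texttt{EPSI}]\label{thm:epsi}
Let $k=1$ and $\eps_q\le\bar\eps$, where $\kappa\bar\eps<1$. Then $u_{q+1}$ is well defined and
\[
\eps_{q+1}\le\frac{3\eta}{\lambda_1-\lambda_2}\,\frac{\eps_q}{1-\kappa\bar\eps}+\frac{\lambda_1}{\eta}\,\eps_q^2 .
\]
If also $\eta\le g$, then all later iterates are well defined and their errors tend to zero.
\end{theorem}
\begin{proof}
Write $u=u_q$, $\eps=\eps_q$, $K=\lambda_1-A$ and $M=K+E\succeq\eta$. The number $\delta=\lambda_1-\theta$ satisfies $0\le\delta\le\lambda_1\eps^2<\eta$. Hence $T=\theta-\hat A=M-\delta$ is positive definite, and $y=T^{-1}Eu$. Put
\[
y_*=M^{-1}Eu=(I-\delta M^{-1})y=u-M^{-1}Ku .
\]
The last two expressions give $\|y-y_*\|\le\kappa\eps^2\|y\|$ and $\|y\|\ge\|y_*\|\ge1-\kappa\eps$. By Lemma~\ref{lem:par} and $Kv_1=0$,
\[
g\|V_2^\top y_*\|\le\|Ky_*\|=\|EM^{-1}Ku\|\le3\eta\eps .
\]
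The bound follows from $\eps_{q+1}\le(\|V_2^\top y_*\|+\|y-y_*\|)/\|y\|$.

For convergence, let $d=y-u$. Since $Td=(A-\theta)u$ and $A-\theta=E-T$, we have $y^\top(A-\theta)y=d^\top(T+E)d$. The Rayleigh quotient thus increases by at least $\eta\|d\|^2/(1+\|d\|)^2$. So $T$ stays positive definite, $d\to0$, and $(A-\theta)u=Td\to0$. The limit of $\theta$ is then an eigenvalue greater than $\lambda_1-\eta\ge\lambda_2$, whence $g\eps^2\le\lambda_1-\theta\to0$.
\end{proof}

\begin{remark}
The condition $\eta\le g$ holds whenever the linear factor is below one. Convergence requires some such condition: if $\eta>\lambda_1$, the fixed point $v_2$ satisfies $\kappa\eps<1$.
\end{remark}

\subsection{\texttt{EPSI} for the Leading $k$ Eigenvectors}

\subsubsection{\texttt{Lazy-EPSI}}

As in the convergence proof of \cite{XL25}, a sweep begins with the Rayleigh--Ritz step, which is called the orthogonalization step there.

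\begin{leftbar}
\noindent\textbf{Algorithm: one sweep $U_q\mapsto U_{q+1}$ of \texttt{Lazy-EPSI} \cite{XL25}.}
\begin{enumerate}
\item Choose an orthonormal basis $X=[x_1,\dots,x_k]$ of $\ran U_q$ such that $X^\top AX=\Theta=\diag(\theta_1,\dots,\theta_k)$, with $\theta_1\ge\dots\ge\theta_k$.
\item Let $P_i$ denote the orthogonal projector onto $\operatorname{span}(\hat u_1,\dots,\hat u_{i-1})$, and let $Q_i=I-P_i$. For $i=1,\dots,k$, compute
\[
\hat u_i=(Q_i\hat AQ_i-\theta_i)^{-1}(Q_i\hat AQ_i-A)x_i .
\]
\item Let $U_{q+1}$ be an orthonormal basis of $\operatorname{span}(\hat u_1,\dots,\hat u_k)=\ran P_{k+1}$.
\end{enumerate}
\end{leftbar}

The sweep is \emph{well defined} if the inverses exist and the $\hat u_i$ are linearly independent. We use the update in the equivalent form
\begin{equation}\label{eq:corr}
(\theta_i-Q_i\hat AQ_i)(\hat u_i-x_i)=(A-\theta_i)x_i .
\end{equation}

\subsubsection{Convergence Rate of \texttt{Lazy-EPSI}}

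\begin{sketch}
Suppose the first $i-1$ updates have small corrections and small projected residuals. Then their span is nearly invariant (Step 1), and on its complement $A$ is at most $\theta_i+\eta/4$ (Step 2). Lemma~\ref{lem:par} therefore applies on that complement and bounds the $i$th update (Step 3). At the end we divide the residual by the gap (Step 4).
\end{sketch}

\begin{lemma}[One Sweep]\label{lem:sweep}
Suppose that $g\ge4.5\eta$ and $\beta_q:=(4\eta+5r_q)\eps_q\le\eta/10$. Then the sweep is well defined, and
\[
r_{q+1}\le\beta_q,\qquad \eps_{q+1}\le\beta_q/g .
\]
\end{lemma}

\begin{proof}
Drop the index $q$. The hypothesis gives $\eps\le1/40$ and $r\eps\le\eta/50$.

\medskip\noindent\emph{Setup.}
For $j\le k$, split $x_j=z_j+b_j$ with $z_j=V_1V_1^\top x_j$. For $j>k$, put $z_j=v_j$ and $\theta_j=\lambda_j$. Let $f_j=(A-\theta_j)z_j$, and let $Z,B,F$ be the matrices with columns $z_j,b_j,f_j$. The matrix $R=AX-X\Theta=\Pi AX$ satisfies $R=\Pi R$ and $\|R\|_F=r$, and $F=[V_1V_1^\top R,\,0]$. Hence
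\begin{equation}\label{eq:BF}
\|B\|_F=\eps,\qquad \|F\|_F=\|V_1^\top\Pi R\|_F\le r\eps .
\end{equation}
Since $Z^\top Z=\diag(I-B^\top B,\,I)$, the singular values of the square matrix $Z$ lie in $[0.9,1]$. Also $(\lambda_k-\theta_k)\|z_k\|^2\le z_k^\top f_k\le\eta/50$, so $\theta_k>\lambda_k-\eta>\lambda_{k+1}\ge0$. In particular, $\theta_1\ge\dots\ge\theta_n$.

Define the projected correction, the corrected vector and its projected residual by
\[
w_j=Q_j(\hat u_j-x_j),\qquad y_j=x_j+w_j,\qquad h_j=Q_j(A-\theta_j)y_j .
\]
Because $\hat u_j-y_j\in\ran P_j$, the vectors $y_1,\dots,y_j$ span $\ran P_{j+1}$. We show by induction that, for each $j\le k$, the vector $\hat u_j$ is defined and
\begin{equation}\label{eq:ind}
\eta\|w_j\|\le\|h_j\|\le3.4\,\eta\|b_j\|+4\|f_j\| .
\end{equation}
Fix $1\le i\le k+1$ and assume this for all $j<i$. Write $P=P_i$ and $Q=Q_i$. Let $W,Y,H$ have columns $w_j,y_j,h_j$ for $j<i$. (For $i=1$ they are empty, $P=0$, and Step 1 is trivial.)

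\medskip\noindent\emph{Step 1: the deflation subspace is nearly invariant.}
By \eqref{eq:BF}, \eqref{eq:ind} and the triangle inequality,
\[
\eta\|W\|_F\le\|H\|_F\le(3.4\eta+4r)\eps\le0.85\,\beta .
\]
Thus $\|W\|\le0.1$, so $Y=[x_1,\dots,x_{i-1}]+W$ has full column rank and $\|Y^\dagger\|\le1/0.9$. For $j<i$ we have $Qy_j=0$ and $QQ_j=Q$, so $QAy_j=Qh_j$. Since $P=YY^\dagger$,
\begin{equation}\label{eq:QAP}
\|QAP\|_F=\|QHY^\dagger\|_F\le\tfrac{17}{18}\beta\le\eta/10 .
\end{equation}

\medskip\noindent\emph{Step 2: no large eigenvalue is left behind.}
We claim that
\begin{equation}\label{eq:QAQ}
QAQ\preceq\theta_i+\eta/4\quad\text{on }\ran Q .
\end{equation}
Otherwise some unit vector $v\in\ran Q$ has $QAv=\mu v$ with $\mu>\theta_i+\eta/4$. By \eqref{eq:QAP}, the vector $e=(A-\mu)v=PAQv$ has norm at most $\eta/10$. Using $y_j^\top v=0$ for $j<i$, and the definition of $f_j$ for $j\ge i$, we find
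\[
z_j^\top v=-(b_j+w_j)^\top v\quad(j<i),\qquad
z_j^\top v=\frac{f_j^\top v-z_j^\top e}{\mu-\theta_j}\quad(j\ge i).
\]
Each denominator exceeds $\eta/4$. This gives the contradiction
\[
0.9\le\|Z^\top v\|\le\|B\|+\|W\|+\frac4\eta\bigl(\|F\|+\|e\|\bigr)
\le\frac1{40}+\frac1{10}+4\Bigl(\frac1{50}+\frac1{10}\Bigr)=0.605 .
\]

\medskip\noindent\emph{Step 3: the next update.}
Let $i\le k$. On $\ran Q$, consider the operators
\[
K=Q(\theta_i-A)Q,\qquad D=QEQ,\qquad M=K+D .
\]
By \eqref{eq:QAQ}, Lemma~\ref{lem:par} applies to them. The matrix $\theta_i-Q\hat AQ$ acts as $M$ on $\ran Q$ and as $\theta_i>0$ on $\ran P$, so $\hat u_i$ is defined. Applying $Q$ to \eqref{eq:corr} and writing $x_i=z_i+Pb_i+Qb_i$ gives
\[
Mw_i=Q(A-\theta_i)x_i=Qf_i+QAPb_i-KQb_i .
\]
Consequently
\begin{equation}\label{eq:key}
h_i=Mw_i-Kw_i=Dw_i=DM^{-1}(Qf_i+QAPb_i)-DM^{-1}KQb_i .
\end{equation}
So $\|h_i\|\ge\eta\|w_i\|$, while Lemma~\ref{lem:par} and \eqref{eq:QAP} give
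\[
\|h_i\|\le4\bigl(\|f_i\|+0.1\eta\|b_i\|\bigr)+3\eta\|b_i\| .
\]
This is \eqref{eq:ind} for $j=i$, and the induction is complete.

\medskip\noindent\emph{Step 4: from residual to error.}
Take $i=k+1$. By Step 1, the sweep is well defined and $r_{q+1}=\|QAP\|_F\le\frac{17}{18}\beta$. For $j\le k$, the equation $Av_j=\lambda_jv_j$ gives $Q(\lambda_j-A)Qv_j=QAPv_j$. By \eqref{eq:QAQ} and $\theta_{k+1}=\lambda_{k+1}$, we have $Q(\lambda_j-A)Q\succeq g-\eta/4\ge\frac{17}{18}g$ on $\ran Q$. Summing squares over $j\le k$ yields
\[
\tfrac{17}{18}\,g\,\eps_{q+1}=\tfrac{17}{18}\,g\,\|QV_1\|_F\le\|QAPV_1\|_F\le\tfrac{17}{18}\beta .\qedhere
\]
\end{proof}

Part (a) of the next theorem is the main theorem of \cite{XL25}, where the constants $c$ and $c_1$ are left unspecified. Part (b) is the sharper statement that our proof provides.

\begin{theorem}[Convergence Rate of \texttt{Lazy-EPSI}]\label{thm:lazy}
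Assume \eqref{eq:sketch} with $\eta<(\lambda_k-\lambda_{k+1})/(3.5\sqrt2)$.
\begin{enumerate}
\item[(a)] Any two consecutive iterates of \texttt{Lazy-EPSI} satisfy
\begin{equation}\label{eq:main}
\|V_2^\top U_{q+1}\|_F\le c_0\Bigl(\frac{3.5\sqrt2\,\eta}{\lambda_k-\lambda_{k+1}}\|V_2^\top U_q\|_F+c_2\|V_2^\top U_q\|_F^2\Bigr),
\end{equation}
where, with $c=120$ and any $c_1\ge0$,
\[
c_0=1+\frac{c\lambda_1k\|V_2^\top U_q\|}{\eta},\qquad
c_2=\frac{17\sqrt{2k}\,c_1\lambda_1(\lambda_1-\lambda_n)}{(\lambda_k-\lambda_{k+1})^2}+\frac{36\lambda_1}{\eta}.
\]
\item[(b)] Suppose that $\beta_0\le\eta/10$. This holds whenever the right side of \eqref{eq:main} for $q=0$ is at most the trivial bound $\sqrt k$. Then every sweep is well defined, and for all $q\ge0$,
\begin{equation}\label{eq:sharp}
\eps_{q+1}\le\frac{4\eta}{g}\eps_q+\frac{5\lambda_1}{g}\eps_q^2,
\qquad
\eps_{q+1}\le\Bigl(\frac{4.5\eta}{g}\Bigr)^{q}\frac{\beta_0}{g}.
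\end{equation}
In particular, $\eps_q\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\lambda_1\ge g>4.9\eta$, so $\sqrt\kappa>2.2$. If $\beta_q\le\eta/10$, then Lemma~\ref{lem:sweep} and \eqref{eq:r} give the first inequality of \eqref{eq:sharp}. It implies \eqref{eq:main}, because $4\le3.5\sqrt2$, $5/g\le36/\eta$ and $c_0\ge1$. The lemma also gives
\[
\beta_{q+1}\le(4\eta+5\beta_q)\beta_q/g\le(4.5\eta/g)\,\beta_q\le\beta_q .
\]
So the condition $\beta_q\le\eta/10$ persists, and \eqref{eq:sharp} follows by induction.

If $\beta_q>\eta/10$, put $t=\sqrt\kappa\,\eps_q$. By \eqref{eq:r} we have $0.1<4t/2.2+5t^2$, which forces $t>1/21$. Since $k\|V_2^\top U_q\|\ge\sqrt k\,\eps_q$, the right side of \eqref{eq:main} is at least
\[
120\kappa\sqrt k\,\eps_q\cdot36\kappa\eps_q^2=4320\sqrt\kappa\,t^3\sqrt k>\tfrac{9504}{9261}\sqrt k>\sqrt k .
\]
As $\eps_{q+1}\le\sqrt k$, this completes (a). It also proves the sufficient condition in (b).
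\end{proof}

\begin{remark}
The constant $c$ is used only for $\beta_q>\eta/10$. There \eqref{eq:main} is vacuous, and we make no claim that the sweep is well defined or that the iteration converges. If \eqref{eq:main} predicts a decrease of the error for some choice of $c,c_1\ge0$, then $36\kappa\eps_q<1$. This implies $\beta_q\le\eta/10$, so \eqref{eq:main} then holds even with $c=c_1=0$.
\end{remark}

\section{\texttt{Lazy-EPSI} as Residual Reduction}

The hypothesis $\beta_0\le\eta/10$ involves the residual in place of $\lambda_1$, and a good sketch supplies such a starting point. Let $U_0$ consist of $k$ leading orthonormal eigenvectors $p_j$ of $\hat A$. Their eigenvalues satisfy $\hat\lambda_j\ge\lambda_k-3\eta$ by \eqref{eq:sketch} and the min-max principle. The vector $(A-\hat\lambda_j-2\eta)p_j=(E-2\eta)p_j$ has norm at most $\eta$, and $\hat\lambda_j+2\eta-\lambda_{k+1}\ge g-\eta$. For $g>\eta$ it follows that
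\[
r_0\le\sqrt k\,\eta,\qquad \eps_0\le\frac{\sqrt k\,\eta}{g-\eta},\qquad \beta_0\le\frac{9k\eta^2}{g-\eta}.
\]
Theorem~\ref{thm:lazy}(b) therefore applies to this start whenever $g\ge91k\eta$, however large $\lambda_1$ is.

\section{Conclusion}

The convergence of \texttt{Lazy-EPSI} rests on two identities. By \eqref{eq:key}, each projected residual is the sketch error applied to a correction. By \eqref{eq:QAP}, these residuals assemble into the residual of the deflation subspace. Neither identity refers to an individual leading eigenvector, which explains why the gaps among $\lambda_1,\dots,\lambda_k$ play no role.

\end{document}
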